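\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\Act}{\mathrm{Act}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\true}{\mathsf{tt}}
\newcommand{\false}{\mathsf{ff}}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\no}{\mathsf{no}}
\newcommand{\rec}{\mathsf{rec}\,}
\newcommand{\Safe}{\mathsf{Safe}}
\newcommand{\CoSafe}{\mathsf{CoSafe}}
\newcommand{\EPZ}{\exists\mathsf{PZ}}
\newcommand{\UPZ}{\forall\mathsf{PZ}}

\begin{document}

\title{A Short Proof of the Monitorability Hierarchy\\ for Linear-Time recHML}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Monitorability comes in degrees, according to what a monitor is asked to
guarantee. Aceto, Achilleos, Francalanza, Ing\'olfsd\'ottir and Lehtinen
arranged these degrees in a hierarchy and characterised all but one of its
levels by fragments of the fixpoint logic recHML. We give a short,
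self-contained proof of their results in the original setting: closed, guarded
formulae, read over the finite and infinite traces of a finite alphabet. The
hardest characterisation, that of persistently informative monitorability for
violation, reduces to finding one finite word that occurs in no satisfying
trace. We use neither $\omega$-automata nor determinisation. The same word
also gives a fragment for the level that was left open.
\end{abstract}

\section{Introduction}\label{sec:intro}

A monitor sees only a finite part of an execution, so its verdicts cannot
settle every specification. How much can be monitored depends on how much we
demand. We may ask that a monitor detect all violations, that a verdict always
remain possible, or merely that some execution receive a verdict.

The main result of Aceto \emph{et al.}~\cite{guide} is that these demands form
a hierarchy whose levels match classical notions of monitorability and, with
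one exception, syntactic fragments of recHML; see Fig.~\ref{fig:hierarchy}. It
is stated in their Thms.~1--7. (Our numbering and comparisons refer to the
arXiv version.) The semantic part has a short proof. Most of the work goes into
their Thm.~5, which says that a formula has a sound monitor for which rejection
always remains possible exactly when it can be written in a fragment called
spHML.

Their proof passes from a formula to a finite automaton and a deterministic
$\omega$-automaton, and from these to a monitor that detects every bad prefix.
It then determinises this monitor, analyses its syntax, and translates it back
into a formula. The translations are imported from earlier work, and the
syntactic arguments are inductions on three separate depth measures. The
theorem, however, asks for much less than a monitor that detects every bad
prefix.

\begin{example}\label{ex:intro}
A server can receive a request ($a$), answer it ($b$), or idle ($c$). We
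require that every request be answered eventually, and that no request arrive
while another is pending. This is neither a safety nor a co-safety property.
Still, no satisfying trace contains $aa$. A monitor that just waits for $aa$ is
therefore sound, and it can reject some continuation of whatever it has seen.
It overlooks the violation $aca$, but the guarantee allows this.
\end{example}

\paragraph{Contributions.}
Our proof rests on the fact that Example~\ref{ex:intro} is the general case.
Group the traces according to the subformulae that they satisfy, and choose a
word $w$ whose extensions meet as few groups as possible. If rejection always
remains possible, then $w$ occurs in no satisfying trace. Both the required
monitor and the required formula can be written down from $w$. We provide:
\begin{enumerate}
\item A proof of \cite[Thm.~5]{guide} from three short lemmas, two of which
also give the remaining results on recHML. Our
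Thms.~\ref{thm:optimal}--\ref{thm:persistent} carry the same numbers as
in~\cite{guide}. Our Thm.~\ref{thm:hierarchy} collects the semantic results
\cite[Prop.~1, Thms.~1, 6 and~7]{guide}; there we only condense the original
argument.
\item A syntactic characterisation of two-sided persistently informative
monitorability for recHML (Thm.~\ref{thm:twosided}), which
\cite[Remark~3]{guide} leaves open.
\end{enumerate}
As in~\cite{guide}, the alphabet is finite and formulae are closed and guarded.
The only outside result that we use is the Knaster--Tarski theorem. The
classical fact that recHML defines exactly the regular properties is neither
needed nor reproved.

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c@{\qquad}c@{\qquad}c}
\hline
Property & Guarantee & Fragment\\
\hline
any & soundness only & recHML\\
$\EPZ$ & informative & iHML\\
$\UPZ$ & persistently informative & cHML $\vee$ spHML\\
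$\Safe\cup\CoSafe$ & partially complete & sHML $\cup$ cHML\\
$\Safe$;\ \ $\CoSafe$ & violation-;\ \ satisfaction-complete & sHML;\ \ cHML\\
$\Safe\cap\CoSafe$ & complete & $\{\true,\false\}$\\
\hline
\end{tabular}
\caption{The hierarchy of~\cite{guide} for properties defined in recHML. Each
level is contained in the one above. The fragment cHML $\vee$ spHML comes from
Thm.~\ref{thm:twosided}.}
\label{fig:hierarchy}
\end{figure}

The closest earlier idea is due to Diekert, Muscholl and
Walukiewicz~\cite{dmw}, who work over infinite traces. They note that a
forbidden factor makes a language monitorable \cite[Remark~1]{dmw}. Following
Staiger, they also show that a finite-state monitor that can always reach a
verdict has a reset word, which forces a verdict from every state
\cite[Prop.~3]{dmw}. Our Lem.~\ref{lem:word} is a version of this fact, proved
by the minimal-image argument familiar from synchronising automata. What we add
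is to obtain the word directly from the formula, and to use it as the witness
for the syntactic characterisations. The semantic levels have also been studied
topologically~\cite{dl,cd,avo}. We credit the other ingredients where they
appear.

\section{Preliminaries}\label{sec:prelim}

\noindent\emph{Traces.}
Fix a finite, nonempty set $\Act$ of actions $a,b,\dots$ The letters
$r,s,t,v,w$ denote finite traces, and $f,g$ denote elements of
$\Act^\infty=\Act^*\cup\Act^\omega$. Prefixes are always finite. We call $sf$
an \emph{extension} of $s$, and $w$ a \emph{factor} of $swf$.

\medskip\noindent\emph{Properties.}
A \emph{property} is a set $P\subseteq\Act^\infty$. Its \emph{residual} after
$s$ is $P_s=\{f\mid sf\in P\}$. In the terminology of~\cite{kv}, a finite trace
$s$ is \emph{good} for $P$ if $P_s=\Act^\infty$ and \emph{bad} if
$P_s=\emptyset$; in~\cite{guide} it is said to determine $P$ positively or
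negatively. Finite extensions of good traces are good, and those of bad traces
are bad. We use four classes of properties, the last two going back to Pnueli
and Zaks~\cite{pz}:
\begin{itemize}
\item $P\in\Safe$ if every trace outside $P$ has a bad prefix;
\item $P\in\CoSafe$ if every trace in $P$ has a good prefix;
\item $P\in\EPZ$ if some finite trace is good or bad;
\item $P\in\UPZ$ if every finite trace has a good or bad extension.
\end{itemize}

\section{The Hierarchy of Monitor Guarantees}\label{sec:hierarchy}

We recall the abstract notions of~\cite{guide}.

\begin{definition}
A \emph{monitoring system} is a nonempty set of monitors, each with a set of
accepted traces and a set of rejected traces. A trace is accepted (resp.,
rejected) exactly when one of its prefixes is. A monitor is \emph{sound} for
$P$ if it accepts only traces in $P$ and rejects only traces outside $P$. It is
\emph{optimal} for $P$ if it accepts exactly the traces with a good prefix and
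rejects exactly those with a bad prefix. A system is \emph{maximal} for a class
of properties if it has an optimal monitor for each of them.
\end{definition}

\begin{definition}
A monitor that is sound for $P$ is
\begin{itemize}
\item \emph{violation-complete} if it rejects every trace outside $P$,
\emph{satisfaction-complete} if it accepts every trace in $P$,
\emph{partially complete} if it does at least one of these, and
\emph{complete} if it does both;
\item \emph{informative} if it accepts or rejects some trace;
\item \emph{persistently informative} if it accepts or rejects some extension
of each finite trace;
\item \emph{persistently informative for violation} (resp.,
\emph{satisfaction}) if it rejects (resp., accepts) some extension of each
finite trace.
\end{itemize}
Whenever we say that $P$ \emph{has} a monitor of one of these kinds, soundness
is understood.
\end{definition}

If a sound monitor rejects $f$, then it rejects a prefix $s$ of $f$, and hence
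all extensions of $s$. So $s$ is bad. Acceptance is symmetric, and therefore
\begin{equation}\label{eq:sound}
\begin{array}{c}
\text{a sound monitor rejects only traces with a bad prefix,}\\
\text{and accepts only traces with a good prefix.}
\end{array}
\end{equation}

\begin{theorem}[Monitorability Hierarchy]\label{thm:hierarchy}
Suppose that the monitoring system has an optimal monitor for $P$. Then $P$ has
a monitor with a guarantee from the middle column of Fig.~\ref{fig:hierarchy}
if and only if it lies in the corresponding class of the left column. Moreover,
\[
\{\emptyset,\Act^\infty\}=\Safe\cap\CoSafe
\;\subseteq\;\Safe\cup\CoSafe\;\subseteq\;\UPZ\;\subseteq\;\EPZ .
\]
\end{theorem}

\begin{proof}
The optimal monitor is sound, and by~\eqref{eq:sound} it gives every verdict
that any sound monitor gives. Each guarantee is preserved when verdicts are
added. So some sound monitor provides it exactly when the optimal one does, and
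for the optimal monitor the guarantee is the definition of the corresponding
class. For $\UPZ$, note that if $sf$ has a good or bad prefix $t$, then the
longer of $s$ and $t$ is a good or bad extension of $s$.

Let $P\in\Safe$. If $s$ is not good, then some $sf$ lies outside $P$ and has a
bad prefix, so $s$ has a bad extension. Thus $\Safe\subseteq\UPZ$, and
symmetrically $\CoSafe\subseteq\UPZ$. If $P$ is in both $\Safe$ and $\CoSafe$,
then $\varepsilon$ is good or bad, since it has no other prefix. The remaining
inclusions are immediate.\qed
\end{proof}

\section{An Instantiation for recHML}\label{sec:rechml}

\paragraph{The Logic.}
The formulae of recHML are
\[
\varphi ::= \true\mid\false\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid
\langle a\rangle\varphi\mid[a]\varphi\mid\min X.\varphi\mid\max X.\varphi\mid X .
\]
Given a valuation $\sigma$ of the variables, $\varphi$ denotes a property
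$\sem{\varphi,\sigma}$. Variables and Boolean constructs have their usual
meaning, and
\[
\sem{\langle a\rangle\varphi,\sigma}=\{af\mid f\in\sem{\varphi,\sigma}\},
\qquad
\sem{[a]\varphi,\sigma}=\Act^\infty\setminus\{af\mid f\notin\sem{\varphi,\sigma}\}.
\]
The \emph{binders} $\min X.\varphi$ and $\max X.\varphi$ denote the least and
the greatest fixpoint of the monotone map
$h(F)=\sem{\varphi,\sigma[X\mapsto F]}$. By the Knaster--Tarski theorem these
exist, and the greatest contains every $F$ with $F\subseteq h(F)$.

Formulae, as opposed to their subformulae, are closed and \emph{guarded}: a
modality separates each occurrence of a variable from its binder. We rename
variables so that none is bound twice. We identify $\varphi$ with its
denotation $\sem\varphi$, and write $\equiv$ for equality of denotations.
Exchanging $\true/\false$, $\vee/\wedge$, $\langle a\rangle/[a]$ and
$\min/\max$ gives the \emph{dual} formula. It denotes the complement, so its
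good and bad traces are exchanged.

The \emph{graph} of $\varphi$ is its syntax tree, directed away from the root,
together with an edge from each occurrence of a variable to its binder. The
edge leaving $[a]\psi$ or $\langle a\rangle\psi$ is labelled $a$, and all other
edges are \emph{silent}. The label of a path is the sequence of actions on it.
There is no silent cycle. Indeed, the topmost node of a cycle is a binder,
entered from an occurrence of its variable. A subtree can be entered only at
its root, so the cycle runs down the whole branch from the binder to that
occurrence, and this branch contains a modality.

Working from the outermost binders inwards, let $\rho$ assign to each variable
the denotation of its binder. The \emph{value} of a node $\psi$ is
$|\psi|=\sem{\psi,\rho}$. As a binder denotes a fixpoint, it has the same value
as its body and its variable. Hence the value of any node other than a constant
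or a modality is the union or the intersection of the values of its successors.

Our first lemma is the familiar observation that subformulae can be evaluated
backwards along a trace; compare~\cite{fl,rh}.

\begin{lemma}\label{lem:classes}
For every formula $\varphi$, there is a partition of $\Act^\infty$ into
finitely many classes such that each residual of $\varphi$ is a union of
classes.
\end{lemma}

\begin{proof}
Say that $f$ and $g$ \emph{agree} on a node $\psi$ if both or neither lie in
$|\psi|$. Write $f\sim g$ if they agree on all nodes. This equivalence has
finitely many classes.

Let $f\sim g$ and $a\in\Act$. Then $af$ and $ag$ agree on the constants. They
agree on nodes $[b]\psi$ and $\langle b\rangle\psi$, because $f$ and $g$ agree
on $\psi$. They agree on any other node once they agree on its successors,
which are reached by silent edges. The graph is finite and has no silent cycle,
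so $af\sim ag$ by induction. Repeating this gives $sf\sim sg$ for every $s$. In
particular, $sf$ satisfies $\varphi$ exactly when $sg$ does.\qed
\end{proof}

\begin{lemma}\label{lem:word}
For every formula $\varphi$, there is a nonempty finite trace $w$ such that,
for all $s$ and $r$, if $swr$ is bad (resp., good) for $\varphi$, then so is
$sw$.
\end{lemma}

\begin{proof}
Let $P=\sem\varphi$. Choose a nonempty $w$ for which $w\Act^\infty$ meets as
few classes of Lem.~\ref{lem:classes} as possible. Its subset $wr\Act^\infty$
must then meet the same classes. If $swr$ is bad, then $P_s$ is disjoint from
$wr\Act^\infty$. Being a union of classes, $P_s$ is then disjoint from
$w\Act^\infty$, so $sw$ is bad. For good traces, use the complement of
$P_s$.\qed
\end{proof}

\paragraph{The Monitors.}
From now on, monitors belong to the system Mon of~\cite{guide,adventures}.
Those that we construct have the form
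\[
m ::= \yes\mid\no\mid a.m\mid m+m\mid\rec x.m\mid x .
\]
The verdicts $\yes$ and $\no$ loop on every action, and $a.m$ moves to $m$ on
$a$. A sum has the moves of its summands, and $\rec x.m$ has those of
$m[\rec x.m/x]$. A monitor accepts (resp., rejects) $f$ if it can reach $\yes$
(resp., $\no$) by reading a prefix of $f$. The full calculus also has parallel
operators and an inconclusive verdict. We do not need their rules, since all we
use about an arbitrary sound monitor is~\eqref{eq:sound}.

The next proof unravels the residual automaton \cite[Prop.~1]{dmw} into a term,
as is done for finite automata in~\cite{det}.

\begin{theorem}[Maximality]\label{thm:optimal}
Every recHML formula has an optimal monitor in Mon.
\end{theorem}

\begin{proof}
Let $P$ be the property it denotes. Starting from $s=\varepsilon$, define $m_s$
by the first clause that applies:
\[
m_s=\begin{cases}
\yes & \text{if $s$ is good,}\\
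\no & \text{if $s$ is bad,}\\
x_r & \text{if $P_s=P_r$ for a proper prefix $r$ of $s$,}\\
\rec x_s.\sum_{a\in\Act}a.m_{sa} & \text{otherwise.}
\end{cases}
\]
The binders along a branch have distinct residuals, and by
Lem.~\ref{lem:classes} there are finitely many residuals. So $m_\varepsilon$ is
a finite, closed term.

By induction on the length of $s$, let $n_s$ be $m_s$ with each free $x_r$
replaced by $n_r$. If $m_s$ is a binder, then the only move of $n_s$ on $a$
leads to $n_{sa}$. If $m_s=x_r$, then $n_s=n_r$, where $m_r$ is a binder and
$P_r=P_s$. If $m_s$ is a verdict, then further actions change neither the state
nor the residual. By induction on $t$, therefore, reading $t$ takes
$m_\varepsilon$ to a unique state $n_s$, where $P_s=P_t$ and $m_s$ is not a
variable. This state is $\yes$ exactly when $t$ is good, and $\no$ exactly when
$t$ is bad.\qed
\end{proof}

Thus Thm.~\ref{thm:hierarchy} applies to every formula. This already gives the
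top and bottom rows of Fig.~\ref{fig:hierarchy}.

\section{The Syntactic Characterisations}\label{sec:syntax}

The fragment sHML is given by
\[
\theta ::= \true\mid\false\mid[a]\theta\mid\theta\wedge\theta\mid\max X.\theta\mid X ,
\]
and cHML consists of the duals of its formulae. The graph of an sHML formula is
a finite automaton for its violations. This correspondence is
known~\cite{det,adventures}, and it has a direct proof.

\begin{lemma}\label{lem:paths}
A trace violates a formula $\theta$ of sHML if and only if one of its prefixes
labels a path from the root of $\theta$ to an occurrence of $\false$. In
particular, the label of any such path is bad for $\theta$.
\end{lemma}

\begin{proof}
For an edge from $\psi$ to $\psi'$ with label $\ell\in\Act\cup\{\varepsilon\}$,
$\ell g\in|\psi|$ implies $g\in|\psi'|$. Since $|\false|=\emptyset$, no trace
in $|\theta|$ begins with the label of a path from the root to $\false$.

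Conversely, let $N(\psi)$ be the set of traces none of whose prefixes labels a
path from the node $\psi$ to $\false$. For each binder $\max X.\psi'$, put
$\sigma(X)=N(\max X.\psi')$. We show $N(\psi)\subseteq\sem{\psi,\sigma}$ by
structural induction. Constants, variables and conjunctions are immediate. For
a box, $ag\in N([a]\psi')$ implies $g\in N(\psi')$. For $\psi=\max X.\psi'$, we
have
\[
\sigma(X)=N(\psi)=N(\psi')\subseteq\sem{\psi',\sigma},
\]
so $N(\psi)$ is contained in the greatest fixpoint. Taking $\psi=\theta$
finishes the proof.\qed
\end{proof}

In each of the next three proofs we treat violations. The argument for
satisfactions is dual, with $\yes$ and $\no$ exchanged.

\paragraph{Partial Monitorability, syntactically.}
The following result is quoted in~\cite{guide} from~\cite{adventures}. The
formula built in its proof is a linear-time counterpart of the strongest
monitorable consequence of~\cite{best}.

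\begin{theorem}\label{thm:partial}
A recHML formula $\varphi$ has a violation-complete (resp.,
satisfaction-complete) monitor if and only if it is equivalent to a formula of
sHML (resp., cHML).
\end{theorem}

\begin{proof}
By Thm.~\ref{thm:hierarchy}, the first condition says that $\varphi\in\Safe$.
By Lem.~\ref{lem:paths}, every sHML formula is in $\Safe$.

For any $\varphi$, turn the monitor $m_\varepsilon$ of Thm.~\ref{thm:optimal}
into an sHML formula $\theta$ by writing $\true$, $\false$, $X_r$, $\max X_s$
and $\bigwedge_a[a]$ for $\yes$, $\no$, $x_r$, $\rec x_s$ and $\sum_a a$. The
paths from the root of $\theta$ follow the runs of $m_\varepsilon$ described in
that proof, up to the first verdict. So, by Lem.~\ref{lem:paths},
\begin{equation}\label{eq:closure}
\text{$f$ violates $\theta$ exactly when $f$ has a prefix that is bad for $\varphi$.}
\end{equation}
If $\varphi\in\Safe$, this says that $\theta\equiv\varphi$.\qed
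\end{proof}

\paragraph{Informative Monitorability, syntactically.}
The fragment iHML of~\cite{guide} consists of the formulae $\theta\wedge\psi$,
where $\theta$ is an sHML formula containing $\false$ and $\psi$ is any recHML
formula, together with their duals.

\begin{theorem}\label{thm:informative}
A recHML formula $\varphi$ has an informative monitor if and only if it is
equivalent to a formula of iHML.
\end{theorem}

\begin{proof}
By Thm.~\ref{thm:hierarchy}, the first condition says that some trace is good
or bad. If $a_1\cdots a_k$ is bad, then
$\varphi\equiv([a_1]\cdots[a_k]\false)\wedge\varphi$, as in~\cite{guide}.
Conversely, if an sHML formula $\theta$ contains $\false$, then by
Lem.~\ref{lem:paths} the label of the branch leading to it is bad for $\theta$,
and hence for $\theta\wedge\psi$.\qed
\end{proof}

\paragraph{Persistently Informative Monitorability, syntactically.}
We recall the fragments of \cite[Defs.~9--11]{guide}.

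\begin{definition}\label{def:sphml}
An sHML formula is \emph{explicit} if it is generated by
\[
\theta ::= \true\mid\false\mid X\mid\theta\wedge\theta\mid\max X.\theta\mid
\textstyle\bigwedge_{a\in\Act}[a]\theta_a .
\]
We call the last construct a \emph{block}. The subformulae that \emph{can
refute} are defined inductively: a subformula can refute if it contains
$\false$, or if it contains a variable $X$ and lies in the scope of a binder
$\max X.\theta'$ that can refute.

The fragment spHML consists of the formulae $\theta\wedge\psi$, where $\theta$
is an explicit sHML formula all of whose subformulae can refute, and $\psi$ is
any recHML formula. The fragment cpHML consists of their duals.
\end{definition}

By induction on this definition, a subformula that can refute has a path to
$\false$. The proof below relies only on
Lems.~\ref{lem:classes}--\ref{lem:paths} and on~\eqref{eq:sound}; it uses none
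of the preceding theorems.

\begin{theorem}\label{thm:persistent}
For a recHML formula $\varphi$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\varphi$ has a monitor that is persistently informative for
violation;
\item[(b)] every finite trace has an extension that is bad for $\varphi$;
\item[(c)] some nonempty finite trace $w$ is a factor of no trace satisfying
$\varphi$;
\item[(d)] $\varphi$ is equivalent to a formula of spHML.
\end{enumerate}
Dually, $\varphi$ has a monitor that is persistently informative for
satisfaction if and only if it is equivalent to a formula of cpHML.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Each $s$ has a rejected extension, which has a bad prefix
$t$ by~\eqref{eq:sound}. Take the longer of $s$ and $t$.

\smallskip\noindent(b)$\Rightarrow$(c).
Take $w$ from Lem.~\ref{lem:word}. Every $sw$ has a bad extension, so every
$sw$ is bad.

\smallskip\noindent(c)$\Rightarrow$(a).
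Write $w=a_1\cdots a_k$. The monitor
\[
\textstyle\rec x.\bigl(a_1.\cdots.a_k.\no+\sum_{a\in\Act}a.x\bigr)
\]
accepts nothing, and rejects exactly the traces with factor $w$. So it is sound
for $\varphi$, and it rejects every $sw$.

\smallskip\noindent(c)$\Rightarrow$(d).
We write a formula that tries to read $w$ and starts afresh after a mismatch.
For a fresh variable $X$, let
\[
\eta_\varepsilon=\false,\qquad
\eta_{av}=[a]\eta_v\wedge\bigwedge_{b\neq a}[b]X,\qquad
\theta_w=\max X.\eta_w ,
\]
where the conjunction over $b$ is omitted if $\Act=\{a\}$. Each $\eta_{av}$ is
a block, so $\theta_w$ is explicit. Every subformula contains $\false$ or $X$,
and the binder of $X$ contains $\false$, so every subformula can refute. After
its last visit to the root, a path to $\false$ reads exactly $w$. Hence, by
Lem.~\ref{lem:paths},
\begin{equation}\label{eq:factor}
\text{every trace that violates $\theta_w$ has $w$ as a factor.}
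\end{equation}
By (c), $\varphi$ therefore implies $\theta_w$. So
$\varphi\equiv\theta_w\wedge\varphi$, and this formula is in spHML.

\smallskip\noindent(d)$\Rightarrow$(b).
Let $\varphi\equiv\theta\wedge\psi$ as in Def.~\ref{def:sphml}. Fix a
derivation of $\theta$ in the grammar given there, and call the nodes derived
in it \emph{explicit}. The edges leaving an explicit node other than a block
are silent and lead to explicit nodes. Since every node has a path to $\false$,
every explicit node has a silent path to $\false$ or to a block. From a block,
any action $a$ can be read along a path to the explicit node $\theta_a$.

Given $s$, we can thus start at the root and read $s$ one action at a time,
unless we arrive at $\false$ first. If we do, then $s$ is bad for $\theta$ by
Lem.~\ref{lem:paths}. Otherwise, having read $s$, we continue to $\false$ along
a path with some label $r$, and $sr$ is bad for $\theta$. A trace that is bad
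for $\theta$ is bad for $\varphi$.\qed
\end{proof}

\begin{example}
For the property $\varphi$ of Example~\ref{ex:intro} and $w=aa$, we obtain
\[
\varphi\;\equiv\;
\Bigl(\max X.\bigl([a]([a]\false\wedge[b]X\wedge[c]X)\wedge[b]X\wedge[c]X\bigr)\Bigr)
\wedge\varphi .
\]
In general, a single fixpoint suffices in the first conjunct, however many
$\varphi$ has.
\end{example}

\section{Pnueli and Zaks, Syntactically}\label{sec:pz}

One level of Fig.~\ref{fig:hierarchy} remains. In topological terms, a $\UPZ$
property is the union of an open set and a nowhere dense set
\cite[Cor.~2.5]{cd}, as follows from the work of Diekert and Leucker~\cite{dl}.
The word of Lem.~\ref{lem:word} lets us write this decomposition in the logic.

\begin{theorem}\label{thm:twosided}
A recHML formula $\varphi$ has a persistently informative monitor if and only
if $\varphi\equiv\chi\vee\psi$ for some $\chi$ in cHML and $\psi$ in spHML.
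\end{theorem}

\begin{proof}
By Thm.~\ref{thm:hierarchy}, the first condition says that $\varphi\in\UPZ$.
Assume this, and take $w$ from Lem.~\ref{lem:word}. Then every $sw$ is good or
bad. By the dual of~\eqref{eq:closure}, some $\chi$ in cHML is satisfied by
exactly the traces that have a good prefix for $\varphi$. We claim that
\[
\varphi\;\equiv\;\chi\vee(\theta_w\wedge\varphi).
\]
Both disjuncts imply $\varphi$. If $f$ satisfies $\varphi$ but violates
$\theta_w$, then by~\eqref{eq:factor} it has a prefix $sw$. This prefix cannot
be bad, so it is good, and $f$ satisfies $\chi$.

Conversely, let $\varphi\equiv\chi\vee\psi$ and let $s$ be a finite trace. By
Thm.~\ref{thm:persistent}, $s$ has an extension $t$ that is bad for $\psi$.
Since $\chi\in\CoSafe\subseteq\UPZ$, some $tr$ is good or bad for $\chi$. As
$tr$ is still bad for $\psi$, it is good or bad for $\chi\vee\psi$.\qed
\end{proof}

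\begin{remark}
At this level, Fig.~1 of~\cite{guide} shows spHML $\cup$ cpHML, with an arrow
from sHML $\cup$ cHML. No theorem there asserts that this arrow is an
inclusion, and with two distinct actions $a,b$ it is not, even up to
equivalence. The sHML formula $[a]\false$ has the good trace $b$ and the bad
trace $a$, so by Thm.~\ref{thm:persistent} it is expressible in neither spHML
nor cpHML. With the fragment of Thm.~\ref{thm:twosided} in that position, the
fragments are nested up to equivalence, just as the classes are.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have derived the characterisations of~\cite{guide} from two facts about the
graph of a formula. Its nodes divide the traces into finitely many classes that
are respected by prefixing, and in sHML its paths to $\false$ describe the
violations. Persistently informative monitorability, one-sided or two-sided,
then comes down to a single word. The formula $\theta_w$ built from this word
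certifies the guarantee, but it may detect few violations. A tool that must
report them as early as possible should use the monitor of
Thm.~\ref{thm:optimal}.

\end{document}
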